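# Existence of Stationary Points in Minimax Games with Coupled Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for nonconvex-concave minimax games with coupled linear constraints search for a stationary point of the Lagrangian. Their analyses require the maximizing player to have a feasible reply to every move, and without this assumption a stationary point need not exist. We ask which constraint systems have one for every objective. Let $\mathcal Z$ be the set of moves that admit no reply. If $\mathcal Z$ is not contractible, every objective has $\varepsilon$-stationary points for all $\varepsilon>0$. The usual assumption is the special case $\mathcal Z=\emptyset$. For regular systems with more minimizing variables than constraints, we prove the converse. Without the restriction on the number of constraints, we give an exact criterion in every dimension except five, where the criterion is false. As a consequence, it is undecidable whether a given constraint system always has a stationary point, even when the strategy sets are a simplex and a cube.

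## 1. Introduction

Minimax games in which the players share a resource arise in network security, wireless communication and robust learning [1, 2]. They take the form
$$
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y,\ Ax+By=c}\ \{f(x,y)+h(x)-g(y)\}. \tag{1}
$$
Here $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are nonempty, compact and convex, and $c\in\mathbb R^p$. The function $f$ is smooth and concave in $y$, and $h,g$ are convex. We call the $x$-player the leader and the $y$-player the follower.

Zhang, Xu and Dai [1] proposed the PDAPG algorithm for (1). It finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations if $f$ is strongly concave in $y$, and in $\mathcal O(\varepsilon^{-4})$ iterations in general. The proofs bound a potential function from below by the value of (1). This requires the *blocking set*
$$
\mathcal Z:=\{x\in\mathcal X:\ \text{no } y\in\mathcal Y \text{ satisfies } Ax+By=c\}
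$$
to be empty.

Some condition on $\mathcal Z$ is needed even for existence. Consider
$$
\min_{x\in[0,2]}\ \max_{y\in[-1,1],\ x-y=0}\ \{-x-y^2/2\},
$$
which is strictly feasible and strongly concave in $y$, with $\mathcal Z=(1,2]$. For $\varepsilon<1$, the multiplier at an $\varepsilon$-stationary point (Definition 1) must satisfy $\lambda\le-1+\varepsilon$ by the condition in $x$, and $\lambda\ge-2\varepsilon$ by the condition in $y$. Thus no such point exists for $\varepsilon<1/3$.

This paper studies the following question: *which constraint systems $(\mathcal X,\mathcal Y,A,B,c)$ have a stationary point for every objective?*

### 1.1 Motivated Applications

Nonempty blocking sets occur in two test problems of [1].

**Distributionally robust optimization.** The follower chooses sample weights in a compact set, subject to $Ax+By=c$. Suppose the system is feasible, $r=\operatorname{rank}A\ge1$, and $\mathcal X$ is a large ball centered at the origin. The moves with a reply form a cylinder over a compact convex subset of the row space of $A$. Hence $\mathcal Z$ is homotopy equivalent to the sphere $\mathbb S^{r-1}$. The usual assumption fails, but Theorem 1 gives $\varepsilon$-stationary points for all smooth losses.

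**Adversarial attacks on network flows.** The leader injects traffic $u$ within a budget, and the follower routes a demand $d$ through the remaining capacities $\kappa-u$. An attack is blocking exactly when $u(S)>\kappa(S)-d$ for some cut $S$. By the nerve theorem, $\mathcal Z$ has the homotopy type of the simplicial complex formed by the families of cuts that a single attack can overload. For two edges in series with capacities $2$, demand $1$ and budget $3/2$, the set $\mathcal Z$ is disconnected, so Theorem 1 applies again.

### 1.2 Contributions

First, we prove that $\varepsilon$-stationary points exist whenever $\mathcal Z$ is not contractible (Theorem 1). No constraint qualification is needed.

Second, we show that this condition is sharp (Theorem 2). For a regular system with $\dim\mathcal X>p$, every objective has a stationary point if and only if $\mathcal Z$ is not contractible. For any regular system with $\dim\mathcal X\neq5$, existence fails for some objective exactly when the blocking and nonblocking parts of the boundary of $\mathcal X$ are both contractible. The counterexample can be taken polynomial and strongly concave in $y$.

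Third, we show that no algorithm decides the question, even for polyhedral systems (Theorem 3).

Fourth, we show that dimension five is a true exception (Theorem 4). In our example both parts of the boundary are contractible, yet stationary points always exist. The reason is the failure of the smooth $h$-cobordism theorem in that dimension.

### 1.3 Related Works

Tsaknakis et al. [2] developed the duality theory for linearly coupled minimax problems. They assume $\mathcal Z=\emptyset$ explicitly [2, Assumption 2.2(c)]. For nonlinear coupled constraints, Lu and Mei [3] use a uniform Slater condition. The recent method of Zhang et al. [4] weakens this to an extended Mangasarian–Fromovitz condition, which still implies $\mathcal Z=\emptyset$ [4, Lemma 7]. Optimality conditions and reformulations are studied in [5, 6, 7], and [8] discusses KKT points that are not local solutions. The hardness results of [9] concern a different solution concept, namely fixed points of gradient descent-ascent. We know of no earlier characterization of the systems for which stationary points always exist.

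Our topological tools are classical. Theorem 1 is a deformation argument in the tradition of the mountain pass theorem [10] and of critical groups at infinity [11]. Lemma 2 uses Ważewski's retraction principle [12]. The cancellation of critical points is due to Smale [13], and related ideas have been applied to isolated critical points [14] and gradient flows [15]. Theorem 3 rests on Novikov's undecidability theorem [16, 17]. Theorem 4 rests on Donaldson's work [18] and the cork theorem [19, 20, 21]. Our contribution is to reduce the existence question for (1) to these results, in both directions and for nonsmooth convex sets.

### 1.4 Organization

Section 2 states the sufficient condition and the exact criterion. Section 3 treats polyhedral systems and dimension five. Section 4 concludes, and the longer proofs are in the Appendix.

### 1.5 Notations

We write $\|\cdot\|$ for the Euclidean norm. For a convex set $K$, we write $N_K$ for its normal cone and $\operatorname{bd}K$ for its boundary. If $0\in\operatorname{int}K$, its gauge is $\gamma_K(x)=\inf\{t>0:x\in tK\}$. The symbol $\simeq$ denotes homotopy equivalence. A space is contractible if it is homotopy equivalent to a point, so **the empty set is not contractible**.

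Replacing $\mathbb R^n$ by the affine hull of $\mathcal X$, and restricting $A$ accordingly, we assume that $\mathcal X$ has nonempty interior and $n=\dim\mathcal X\ge1$.

## 2. Stationary Points of Nonconvex-(Strongly) Concave Minimax Problems with Coupled Linear Constraints

### 2.1 Lagrangian and Stationarity

We call an objective $(f,h,g)$ *admissible* if it satisfies the following assumption.

**Assumption 1.** The function $f$ is continuously differentiable near $\mathcal X\times\mathcal Y$, and $\nabla f$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$. For each $x\in\mathcal X$, $f(x,\cdot)$ is concave on $\mathcal Y$. The functions $h:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^m\to\mathbb R$ are convex.

Let $\mathcal L(x,y,\lambda)=f(x,y)-\lambda^\top(Ax+By-c)$.

**Definition 1.** For $(x,y,\lambda)\in\mathcal X\times\mathcal Y\times\mathbb R^p$, let $R(x,y,\lambda)$ be the largest of the three numbers
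$$
\operatorname{dist}\big(0,\nabla_x\mathcal L+\partial h(x)+N_{\mathcal X}(x)\big),\quad
\operatorname{dist}\big(0,-\nabla_y\mathcal L+\partial g(y)+N_{\mathcal Y}(y)\big),\quad
\|Ax+By-c\|.
$$
The pair $(x,y)$ is *$\varepsilon$-stationary* if $R(x,y,\lambda)\le\varepsilon$ for some $\lambda$. It is *stationary* if this holds with $\varepsilon=0$.

These are the stationary points of [1, Definition 1]. Each block of the proximal gradient gap used there is at most $R$. Conversely, one proximal gradient step turns a point with gap $\varepsilon$ into a point with $R=\mathcal O(\varepsilon)$. Our existence statements therefore hold for either measure.

We call a system *regular* if it satisfies the next assumption.

**Assumption 2.**

(i) Some $x^\circ\in\operatorname{int}\mathcal X$ satisfies $c-Ax^\circ\in\operatorname{int}(B\mathcal Y)$.

(ii) If $(x,y)$ is feasible, $A^\top\lambda\in N_{\mathcal X}(x)$ and $-B^\top\lambda\in N_{\mathcal Y}(y)$, then $\lambda=0$.

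Part (i) is Slater's condition at a single move. Part (ii) says that the zero objective has only the zero multiplier. For polytopes, (ii) holds for all $c$ outside finitely many hyperplanes. Indeed, a violation places $c$ in $AE+BE'$ for faces $E,E'$ on which $\lambda^\top Ax$ and $\lambda^\top By$ are constant.

**Lemma 1.** *Suppose that Assumptions 1 and 2(ii) hold. If $\inf R=0$, then (1) has a stationary point.*

*Proof.* Let $R(x_k,y_k,\lambda_k)\to0$. We may assume that $(x_k,y_k)$ converges, necessarily to a feasible pair. The maps $\nabla f,\partial h,\partial g$ are bounded on the strategy sets, and normal cones have closed graphs. If $\lambda_k$ were unbounded, a limit point of $\lambda_k/\|\lambda_k\|$ along a divergent subsequence would violate Assumption 2(ii). Hence a subsequence of $\lambda_k$ converges, and $R=0$ at the limit. ∎

### 2.2 A Sufficient Condition

**Theorem 1.** *Suppose that Assumption 1 holds and $\mathcal Z$ is not contractible. Then (1) has an $\varepsilon$-stationary point for every $\varepsilon>0$. If Assumption 2(ii) also holds, then (1) has a stationary point.*

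**Remark 1.** When $\mathcal Z\ne\emptyset$, the dual objective $\max_{y\in\mathcal Y}\{\mathcal L+h-g\}$ is unbounded below in $(x,\lambda)$. Thus the points in Theorem 1 cannot be obtained by minimizing it. The proof shows that if $\inf R>0$, descent on this function would contract $\mathcal Z$ to a point.

### 2.3 An Exact Criterion

In this subsection the system is regular, and we translate $x^\circ$ to the origin. Define
$$
\mathcal C=\{x\in\mathbb R^n: c-Ax\in B\mathcal Y\},
$$
so that $\mathcal Z=\mathcal X\setminus\mathcal C$. By Assumption 2(i) and [22, Theorems 6.7 and 23.9], we have $\operatorname{int}\mathcal C=\{x:c-Ax\in\operatorname{int}(B\mathcal Y)\}$ and
$$
N_{\mathcal C}(x)=\{A^\top\lambda:\ -B^\top\lambda\in N_{\mathcal Y}(y)\}\quad\text{for every feasible }(x,y). \tag{2}
$$

It follows that $(\mathcal X,\mathcal C)$ is a *transversal pair*. By this we mean that $\mathcal X$ is compact and convex, $\mathcal C$ is closed and convex, $0$ is interior to both, and $N_{\mathcal X}(x)\cap N_{\mathcal C}(x)=\{0\}$ on $\mathcal X\cap\mathcal C$. For any transversal pair, denote
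$$
\mathcal M=\mathcal X\cap\mathcal C,\qquad \mathcal Z_-=(\operatorname{bd}\mathcal X)\setminus\mathcal C,\qquad \mathcal Z_+=(\operatorname{bd}\mathcal X)\cap\mathcal C,
$$
$$
\Gamma(x)=N_{\mathcal C}(x)-N_{\mathcal X}(x),\qquad H=\gamma_{\mathcal X}-\gamma_{\mathcal C}.
$$
Pushing points radially outward shows that $\mathcal Z\simeq\mathcal Z_-$.

We first show that an objective without stationary points produces a flow across $\mathcal M$.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and (1) has no stationary point. Then there is a $C^\infty$ vector field $v$ on $\mathbb R^n$ such that, for all $x\in\mathcal M$,*
$$
\langle v(x),\nu\rangle<0\ \ \forall\nu\in N_{\mathcal X}(x)\setminus\{0\},\qquad
\langle v(x),\nu\rangle>0\ \ \forall\nu\in N_{\mathcal C}(x)\setminus\{0\}. \tag{3}
$$
*The backward and forward exit times from $\mathcal M$ are finite and continuous. They define deformation retractions of $\mathcal M$ onto $\mathcal Z_+$ and onto $\mathcal X\cap\operatorname{bd}\mathcal C$, respectively.*

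For the converse, we look for an objective $F(x)$ that depends only on the leader. By (2), it has no stationary point if
$$
\nabla F(x)\notin\Gamma(x)\quad\text{for all }x\in\mathcal M. \tag{4}
$$
The next lemma achieves this away from the origin.

**Lemma 3.** *For every transversal pair there is a function $F_0$, positively homogeneous of degree one and $C^\infty$ on $\mathbb R^n\setminus\{0\}$, with the following properties. Let $\psi$ be its restriction to $\mathbb S^{n-1}$.*

*(i) $\nabla F_0(x)\notin\Gamma(x)$ on $\operatorname{bd}\mathcal M$. In particular, $\nabla F_0\neq0$ on $\mathbb R^n\setminus\{0\}$, and $0$ is a regular value of $\psi$.*

*(ii) $\{\psi<0\}\simeq\mathcal Z_-\simeq\{H<0\}$ and $\{\psi>0\}\simeq\mathcal Z_+\simeq\{H>0\}$.*

We then remove the singularity at the origin without creating a critical point.

**Lemma 4.** *Let $(\mathcal X,\mathcal C)$ be a transversal pair with $\mathcal Z_-$ contractible. Suppose that either $n\le4$, or $n\ge6$ and $\mathcal Z_+$ is contractible. Then some polynomial $F$ satisfies (4).*

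The condition on $\mathcal Z_+$ is automatic if the leader can move in a direction that does not affect the constraints.

**Lemma 5.** *Let $(\mathcal X,\mathcal C)$ be a transversal pair with $\mathcal Z_-$ contractible, and let $\mathcal C+\mathbb Re=\mathcal C$ for some $e\neq0$. Then $\mathcal Z_+$ is contractible. Moreover, if $\pi$ is the orthogonal projection onto $e^\perp$, then $(\pi\mathcal X,\pi\mathcal C)$ is a transversal pair whose set $\mathcal Z_-$ is contractible.*

We can now state the main result.

**Theorem 2.** *Suppose that Assumption 2 holds, and consider the following statements.*

*(a) For some admissible objective, (1) has no stationary point.*

*(b) There are a polynomial $F$ and $\mu,\varepsilon>0$ such that (1), with $f=F(x)-\frac\mu2\|y\|^2$ and $h=g=0$, has no $\varepsilon$-stationary point.*

*(c) Both $\mathcal Z_-$ and $\mathcal Z_+$ are contractible.*

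*(d) $\mathcal Z$ is contractible.*

*If $n\ne5$, then (a), (b) and (c) are equivalent. If $\ker A\ne\{0\}$, in particular if $n>p$, then all four statements are equivalent, for every $n$.*

**Remark 2.** A contractible smooth domain in a sphere has an acyclic complement, but the complement need not be simply connected [23]. This is why $\mathcal Z_+$ appears separately when $A$ is injective.

## 3. Examples

### 3.1 Polyhedral Constraints and Undecidability

For a matrix $A\in\{0,1\}^{p\times N}$, consider the system
$$
\mathcal X=\Big\{x\in\mathbb R_+^N:\sum_jx_j=1\Big\},\qquad \mathcal Y=[0,1]^p,\qquad Ax+y=\theta\mathbf 1,\qquad \theta=1-\frac1{2p}. \tag{5}
$$

**Theorem 3.** *From any nonempty finite simplicial complex $\mathcal K$ one can compute a regular system (5) with $\mathcal Z\simeq\mathcal K$. No algorithm decides, given $A$, whether (5) has a stationary point for every admissible objective.*

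*Proof.* Let $\mathcal K$ have vertices $1,\dots,p$. Let the columns of $A$ be the indicator vectors of its nonempty faces, together with two zero columns. Then $\mathcal Z$ is the union of the relatively open convex sets $\mathcal Z_i=\{x\in\mathcal X:[Ax]_i>\theta\}$.

Suppose that $[Ax]_i\ge\theta$ for all $i$ in a nonempty set $S$. A column drawn according to $x$ misses some element of $S$ with probability at most $|S|/(2p)<1$. Hence $S$ is a face of $\mathcal K$. Conversely, if $S$ is a face, the corresponding vertex of $\mathcal X$ lies in $\bigcap_{i\in S}\mathcal Z_i$. The nerve of the cover is therefore $\mathcal K$, and $\mathcal Z\simeq\mathcal K$ by the nerve theorem [24, Corollary 4G.3].

Assumption 2(i) holds at any positive $x$ with nearly all its mass on the zero columns. For (ii), suppose that $\lambda\ne0$ satisfies both inclusions. Since $y\le\theta\mathbf 1$, we have $\lambda\ge0$, and $[Ax]_i=\theta$ on the support $S$ of $\lambda$. Thus $S$ is a face. The corresponding vertex $x'$ gives $\lambda^\top Ax'=\|\lambda\|_1>\theta\|\lambda\|_1=\lambda^\top Ax$. This contradicts $A^\top\lambda\in N_{\mathcal X}(x)$.

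Moving mass between the two zero columns is a kernel direction parallel to $\mathcal X$. By Theorem 2, every admissible objective has a stationary point if and only if $\mathcal K$ is not contractible. Contractibility of finite simplicial complexes is undecidable, as a consequence of Novikov's theorem; see [16] and [17, Appendix]. ∎

**Remark 3.** For a fixed degree, the existence of a polynomial satisfying (4) for the system (5) is a first-order sentence over the reals, so it is decidable. Hence the least degree of a counterexample, when one exists, is not bounded by any computable function of $A$.

**Remark 4.** Concavity cannot be dropped from Theorem 1. Take $\mathcal K$ acyclic but not contractible, and give the follower an additional uncoupled variable $u\in[-1,1]$. Every admissible objective still has a stationary point.

Now enlarge the system by a leader variable $u'\in[-2,2]$ and the constraint $u'=u$. The new system is regular. Its blocking set is homotopy equivalent to the suspension of $\mathcal K$, which is contractible. Theorem 2 and its proof give a polynomial objective $F(x,u')$ without stationary points. Then the objective $F(x,u)$ has none in the system without $u'$, since any such point would extend with $u'=u$ and the additional multiplier $\partial_uF$.

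### 3.2 Dimension Five

**Theorem 4.** *There is a regular system with $n=m=p=5$ for which $\mathcal Z_-$ and $\mathcal Z_+$ are contractible, and every admissible objective has a stationary point.*

*Proof.* We use the following known fact. The sphere $\mathbb S^4$ is the union of two compact contractible smooth $4$-manifolds $E_-,E_+$, meeting along their common boundary $\Sigma$, such that no diffeomorphism $E_+\to E_-$ is the identity on $\Sigma$.

Indeed, Donaldson [18] found simply connected closed $4$-manifolds that are smoothly $h$-cobordant but not diffeomorphic. By the cork theorem [19, 20, 21], the $h$-cobordism is a product outside a sub-cobordism with contractible ends $E_\pm$. This sub-cobordism can be chosen diffeomorphic to the $5$-ball, and its boundary gives the decomposition. A diffeomorphism fixing $\Sigma$ would make Donaldson's manifolds diffeomorphic.

Choose a smooth $\chi:\mathbb S^4\to\mathbb R$ with regular value $0$ and $E_\pm=\{\pm\chi\ge0\}$. For small $\delta>0$, the function $\|x\|(1+\delta\chi(x/\|x\|))$ is the gauge of a smooth convex body $\mathcal X$. Let $\mathcal Y$ be the unit ball and impose $x-y=0$, so that $\mathcal C=\mathcal Y$. The two boundaries meet transversally along $\Sigma$, so the system is regular. Radial projection identifies $\mathcal Z_+$ with $E_+$ and $\mathcal Z_-$ with the interior of $E_-$. Moreover, $\mathcal X\cap\operatorname{bd}\mathcal C=E_-$.

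Suppose that some admissible objective has no stationary point. The exit maps of Lemma 2 give mutually inverse maps between $\mathcal Z_+$ and $E_-$, and they fix $\Sigma$ pointwise. They are smooth by (3) and the implicit function theorem. This contradicts the fact above. ∎

**Remark 5.** Give the leader in this example one more variable $x_0\in[0,1]$ that appears in no constraint. Then Theorem 2 applies, and some objective has no stationary point.

## 4. Conclusions

The assumption that the follower can always reply is one case of a topological condition on the blocking set. For regular systems with more leader variables than constraints, that condition is necessary and sufficient for stationary points to exist for every nonconvex-concave objective. No decidable condition can replace it.

Our results concern existence, and we prove no iteration bound when $\mathcal Z\neq\emptyset$. We also leave open an exact criterion for irregular systems, and for $n=5$ with injective $A$.

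## 5. Appendix

### 5.1 The Proof of the Theorem in Section 2.2

**The proof of Theorem 1.** Suppose that $R\ge\varepsilon>0$ everywhere. We show that $\mathcal Z$ is contractible. The last assertion of the theorem then follows from Lemma 1.

For $w=(x,\lambda)\in\mathcal W:=\mathcal X\times\mathbb R^p$, define
$$
P(w)=\max_{y\in\mathcal Y}\{\mathcal L(x,y,\lambda)+h(x)-g(y)\}.
$$
This function is continuous. Let $\underline f$ and $\overline f$ be the minimum and maximum of $f+h-g$ on $\mathcal X\times\mathcal Y$. If $x$ has a feasible reply, then $P(x,\lambda)\ge\underline f$. Thus
$$
P(x,\lambda)<\underline f\quad\Longrightarrow\quad x\in\mathcal Z. \tag{6}
$$

For $x\in\mathcal Z$, let $q(x)\neq0$ be $c-Ax$ minus its projection onto $B\mathcal Y$. Then $\langle q(x),c-Ax-By\rangle\ge\|q(x)\|^2$ for all $y\in\mathcal Y$. Hence the continuous map
$$
j(x)=\Big(x,\ -(\overline f-\underline f+1)\frac{q(x)}{\|q(x)\|^2}\Big)
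$$
satisfies $P(j(x))<\underline f$ on $\mathcal Z$.

Let $\ell=L+\|A\|+1$. For fixed $w$, the function
$$
(w',y)\mapsto\mathcal L(x',y,\lambda')+h(x')-g(y)+\ell\|w'-w\|^2
$$
is $\ell$-strongly convex in $w'=(x',\lambda')$ and concave in $y$. Therefore
$$
T(w)=\operatorname*{arg\,min}_{w'\in\mathcal W}\{P(w')+\ell\|w'-w\|^2\}
$$
is well defined and continuous. By Sion's minimax theorem, some $y\in\mathcal Y$ makes $(T(w),y)$ a saddle point. Its optimality conditions give $R\le2\ell\|T(w)-w\|$ at that point. Consequently,
$$
P(T(w))\le P(w)-\ell\|T(w)-w\|^2\le P(w)-\eta,\qquad \eta:=\varepsilon^2/(4\ell).
$$
Since $P+\ell\|\cdot-w\|^2$ is convex, we also have $P\le P(w)$ on the segment from $w$ to $T(w)$.

For an integer $k\ge0$ and $s\in[0,1]$, put $T_{k+s}=(1-s)T^k+sT^{k+1}$. Then $T_t(w)$ is continuous in $(t,w)$, and
$$
P(T_t(w))\le P(w)-\eta\lfloor t\rfloor. \tag{7}
$$
Let $\tau(w)=2+\max\{P(w)-\underline f,0\}/\eta$, and let $\rho(w)$ be the $x$-component of $T_{\tau(w)}(w)$. By (6) and (7), $\rho$ maps $\mathcal W$ continuously into $\mathcal Z$. In particular, $\mathcal Z\ne\emptyset$.

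For $x\in\mathcal Z$ and $s\in[0,1]$, the $x$-component of $T_{s\tau(j(x))}(j(x))$ lies in $\mathcal Z$, again by (6) and (7). This is a homotopy from the identity of $\mathcal Z$ to $\rho\circ j$. The latter map factors through the convex set $\mathcal W$, so it is homotopic to a constant. ∎

### 5.2 The Proofs of Lemmas and Theorems in Section 2.3

**The proof of Lemma 2.** By Lemma 1, $\inf R>0$. Subtracting a small multiple of $\|y\|^2$ from $f$ preserves this, so we may assume that $f$ is strongly concave in $y$.

For $x\in\mathcal M$, let $y(x)$ and $\varphi(x)$ be the unique maximizer and the value of the inner problem in (1). Define
$$
\begin{aligned}
\Lambda(x)&=\{\lambda:\ 0\in-\nabla_yf(x,y(x))+B^\top\lambda+\partial g(y(x))+N_{\mathcal Y}(y(x))\},\\
D(x)&=\nabla_xf(x,y(x))+\partial h(x)-A^\top\Lambda(x).
\end{aligned}
$$
These sets are convex. They are nonempty on $\operatorname{int}\mathcal M$, where Slater's condition holds. By (2) and the absence of stationary points,
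$$
D(x)-N_{\mathcal C}(x)\subseteq D(x),\qquad 0\notin D(x)+N_{\mathcal X}(x). \tag{8}
$$

*Step 1: construction of $v$.* Fix $\bar x\in\mathcal M$. Let $x_k\to\bar x$ in $\mathcal M$, and let $d_k\in D(x_k)$ have multiplier $\lambda_k$. After passing to a subsequence, $y(x_k)\to\bar y$ and one of two cases occurs.

- The multipliers converge. The limit satisfies the optimality conditions of the inner problem, so $\bar y=y(\bar x)$. A subsequence of $d_k$ then tends to an element of $D(\bar x)$, which is nonzero by (8).
- $\|\lambda_k\|\to\infty$ and $\lambda_k/\|\lambda_k\|\to\bar\lambda$. Then $-B^\top\bar\lambda\in N_{\mathcal Y}(\bar y)$, and $A^\top\bar\lambda\ne0$ by Assumption 2(ii). Thus $\|d_k\|\to\infty$, and $d_k/\|d_k\|$ tends to a unit vector of $-N_{\mathcal C}(\bar x)$.

In particular, the elements of $D(x)$ are bounded away from zero for $x$ near $\bar x$. Let $U$ be the compact set consisting of all limits of such sequences $d_k/\|d_k\|$, together with the unit vectors of $N_{\mathcal X}(\bar x)$ and of $-N_{\mathcal C}(\bar x)$.

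We claim that $0\notin\operatorname{conv}U$. A vanishing convex combination would have the form $\alpha d+\nu_{\mathcal X}-\nu_{\mathcal C}=0$. Here $\nu_{\mathcal X},\nu_{\mathcal C}$ are normals at $\bar x$, $\alpha\ge0$, and $d\in D(\bar x)$ if $\alpha>0$. The case $\alpha>0$ contradicts (8). If $\alpha=0$, transversality gives $\nu_{\mathcal X}=\nu_{\mathcal C}=0$. This is impossible for a nontrivial combination, because every nonzero normal has positive inner product with $\bar x$.

Hence some vector $\xi$ has negative inner product with every element of $U$. By compactness, for all $x\in\mathcal M$ near $\bar x$, the vector $\xi$ satisfies (3), and $\langle\xi,d\rangle$ is bounded above by a negative constant on $D(x)$. A finite partition of unity gives a compactly supported $C^\infty$ field $v$ that satisfies (3) and, for some $\sigma>0$,
$$
\langle v(x),d\rangle\le-\sigma\quad\text{for all }x\in\mathcal M,\ d\in D(x). \tag{9}
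$$

*Step 2: trajectories stay in $\operatorname{int}\mathcal M$ for a bounded time.* The follower's feasible set has a compact convex graph, so it varies continuously on $\operatorname{int}\mathcal M$. Hence $\varphi$ is continuous there.

Let $x\in\operatorname{int}\mathcal M$ and $\lambda\in\Lambda(x)$. With $P$ as in Section 5.1, we have $\varphi\le P(\cdot,\lambda)$ on $\mathcal M$, with equality at $x$. By Danskin's theorem, $P(\cdot,\lambda)-h$ is differentiable at $x$, with gradient $\nabla_xf(x,y(x))-A^\top\lambda$. Thus (9) bounds the upper right derivative of $\varphi$ along a trajectory by $-\sigma$. Since $\varphi$ is bounded, the claim follows.

*Step 3: the retractions.* By (3), $\gamma_{\mathcal X}$ strictly decreases along trajectories near $\mathcal M\cap\operatorname{bd}\mathcal X$. Likewise, $\gamma_{\mathcal C}$ strictly increases near $\mathcal M\cap\operatorname{bd}\mathcal C$.

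Follow the trajectory of $x\in\mathcal M$ backward. While in $\mathcal M$, it cannot reach $\operatorname{bd}\mathcal C$ at a positive time, and it leaves $\mathcal X$ as soon as it meets $\operatorname{bd}\mathcal X$. By Step 2, it exits at a point of $\mathcal Z_+$ after a finite time $t(x)$. Also, $t=0$ on $\mathcal Z_+$.

The trajectory is outside $\mathcal X$ just after time $t(x)$, so $t$ is upper semicontinuous. It is in $\operatorname{int}\mathcal X$ before that time, so $t$ is lower semicontinuous. Flowing backward for time $st(x)$, $s\in[0,1]$, gives the deformation retraction onto $\mathcal Z_+$. The forward direction is symmetric. ∎

**The proof of Lemma 3.** The map $\Gamma$ has a closed graph over $\mathcal M$. Indeed, if $\nu^k_{\mathcal C}-\nu^k_{\mathcal X}$ converges, both terms are bounded, since otherwise normalization would give a common unit normal.

Let $G(x)=\partial\gamma_{\mathcal X}(x)-\partial\gamma_{\mathcal C}(x)$. This map is upper semicontinuous, has compact convex values, and is constant along open rays. Every $d\in G(x)$ satisfies $\langle d,x\rangle=H(x)$. We claim that
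$$
G(x)\cap\Gamma(x)=\emptyset\quad\text{for }x\in\operatorname{bd}\mathcal M. \tag{10}
$$
Suppose that $a-b=\nu_{\mathcal C}-\nu_{\mathcal X}$, with $a\in\partial\gamma_{\mathcal X}(x)$ and $b\in\partial\gamma_{\mathcal C}(x)$.

- If $x\in\operatorname{int}\mathcal C$, then $0<H(x)=-\langle\nu_{\mathcal X},x\rangle\le0$.
- If $x\in\operatorname{int}\mathcal X$, then $0>H(x)=\langle\nu_{\mathcal C},x\rangle\ge0$.
- If $x$ lies on both boundaries, then $a+\nu_{\mathcal X}=b+\nu_{\mathcal C}$ is a common normal. It is nonzero, because its inner product with $x$ is at least $1$.

Each case is impossible, which proves (10). Since $0\in\Gamma(x)$ and every ray meets $\operatorname{bd}\mathcal M$, we also get $0\notin G(x)$ for all $x\ne0$.

Let $k_\delta$ be a smooth probability density on the $n\times n$ matrices, supported within distance $\delta$ of the identity. Define
$$
H_\delta(x)=\int H(Qx)\,k_\delta(Q)\,dQ .
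$$
This function is positively homogeneous. It is $C^\infty$ away from $0$: locally write $x=J(x)e_1$ with $J(x)$ smooth and invertible, and substitute $Q'=QJ(x)$. Its gradient is the average of $Q^\top\nabla H(Qx)$. Therefore
$$
\delta_k\to0,\ \ x_k\to x\neq0\quad\Longrightarrow\quad\operatorname{dist}\big(\nabla H_{\delta_k}(x_k),G(x)\big)\to0. \tag{11}
$$
By (10), (11) and compactness, $F_0=H_\delta$ satisfies the first assertion of (i) for small $\delta$. The other assertions of (i) follow from homogeneity and Euler's identity.

For (ii), we work on $\mathbb S^{n-1}$. At a zero of $H$, the set $G$ is tangent to the sphere and does not contain $0$. Separation and a partition of unity give a smooth tangent field $\zeta$ and $\beta>0$ such that $\langle d,\zeta\rangle\ge1$ for all $d\in G$ on the band $\{|H|\le2\beta\}$. Thus $H$ increases at rate at least $1$ along the flow of $\zeta$ in this band. By (11), for small $\delta$ the function $\psi$ also increases strictly there, and $|\psi-H|<\beta$ on the sphere.

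Each of the sets $\{H>0\}$, $\{H\ge0\}$ and $\{\psi>0\}$ is then forward invariant and lies between $\{H\ge\beta\}$ and $\{H\ge-\beta\}$. The flow for time $2\beta$ maps any of the three into any other. The composition of two such maps is homotopic to the identity through the flow, so the three sets are homotopy equivalent. Reversing time treats the negative sets.

Finally, $\mathcal Z_+=\operatorname{bd}\mathcal X\cap\{H\ge0\}$ and $\mathcal Z_-=\operatorname{bd}\mathcal X\cap\{H<0\}$. Radial projection gives (ii). ∎

**The proof of Lemma 4.** Take $F_0$ and $\psi$ from Lemma 3. We first construct a locally Lipschitz function $\widetilde F$ that equals $F_0$ outside a compact set, and whose Clarke subdifferential never contains $0$.

*Case $n\ge6$.* We use the relative $h$-cobordism theorem [13, Section 3] in the following form.

> Let $V$ be a compact smooth cobordism of dimension at least six between manifolds with boundary $V_-$ and $V_+$. Suppose its side boundary is identified with $\partial V_-\times[-t,t]$. If $V$ is simply connected and both inclusions $V_\pm\subset V$ are homotopy equivalences, then the identification extends to a diffeomorphism $V\cong V_-\times[-t,t]$ that takes $V_\pm$ to $V_-\times\{\pm t\}$.

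Choose $t>0$ so that $[-t,t]$ consists of regular values of $\psi$. Set
$$
V=\{\|x\|\le1,\ |F_0(x)|\le t\},\qquad V_\pm=\{\|x\|\le1,\ F_0(x)=\pm t\}.
$$
The origin is interior to $V$, and the level sets $F_0=\pm t$ meet the sphere transversally. Hence $V$ is a smooth manifold with corners. Its side $\{|\psi|\le t\}\subset\mathbb S^{n-1}$ is a product with second coordinate $\psi$.

The set $V$ is star-shaped, so it is contractible. Radial projection gives $V_\pm\cong\{\pm\psi\ge t\}\simeq\{\pm\psi>0\}$, and these sets are contractible by Lemma 3(ii). The theorem therefore applies.

Let $F_1:V\to[-t,t]$ be the second coordinate of the resulting product. It has no critical point and equals $F_0$ on $\operatorname{bd}V$. Define $\widetilde F=F_1$ on $V$ and $\widetilde F=F_0$ elsewhere. On $V_\pm$, the gradients of $F_0$ and $F_1$ are positive multiples of each other. On the side, they have the same nonzero tangential component. Thus on $\operatorname{bd}V$ their convex hull, which contains $\partial\widetilde F$, does not contain $0$.

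*Case $n\le4$.* The set $\{\psi\le0\}$ is a compact contractible smooth domain in $\mathbb S^{n-1}$. It is a point if $n=1$, an arc if $n=2$, and a disc if $n=3$. If $n=4$, its boundary is a $2$-sphere, so it is a ball by Alexander's Schoenflies theorem. In each case an isotopy of the sphere carries it onto a hemisphere $\{\langle a,\cdot\rangle\le0\}$.

Transport $\psi$ by this isotopy, and then interpolate linearly to $\langle a,\cdot\rangle$. After reparametrization, we obtain a smooth family $\psi_s$ with $\psi_0=\langle a,\cdot\rangle$ and $\psi_1=\psi$, such that $0$ is a regular value of every $\psi_s$. By compactness, $|\psi_s|+\|\nabla\psi_s\|$ has a positive lower bound.

For $r\ge0$ and $\omega\in\mathbb S^{n-1}$, put $\widetilde F(r\omega)=r\psi_{s(r)}(\omega)$. Here $s(r)$ is smooth, equals $0$ for $r\le1$ and $1$ for large $r$, and varies so slowly that $\sup_r r|s'(r)|$ is small. The function $\widetilde F$ is linear and nonconstant near $0$. Elsewhere,
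$$
\nabla\widetilde F=\big(\psi_s+rs'(r)\,\partial_s\psi_s\big)\,\omega+\nabla\psi_s\ne0 .
$$

*Conclusion.* Replace $\widetilde F(x)$ by $\delta\widetilde F(x/\delta)$. For small $\delta$, this function equals $F_0$ near $\operatorname{bd}\mathcal M$. Since $\Gamma=\{0\}$ on $\operatorname{int}\mathcal M$, Lemma 3(i) gives $\partial\widetilde F(x)\cap\Gamma(x)=\emptyset$ throughout $\mathcal M$.

Mollify $\widetilde F$ at scale $1/k$, and approximate the result within $1/k$ in $C^1(\mathcal M)$ by a polynomial $F^k$. If $x_k\to x$ in $\mathcal M$, then $\operatorname{dist}(\nabla F^k(x_k),\partial\widetilde F(x))\to0$. Since $\Gamma$ has a closed graph, $F^k$ satisfies (4) for large $k$. ∎

**The proof of Lemma 5.** By Lemma 3, $\{\psi\le0\}$ is a contractible compact smooth domain in the sphere. Its complement is acyclic by Alexander duality. Hence the open set $\Omega=\{x\in\mathbb R^n:H(x)>0\}$, which is homotopy equivalent to $\mathcal Z_+$, is acyclic.

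The gauge $\gamma_{\mathcal C}$ is constant along $e$. Thus $t\mapsto H(x+te)$ is convex and tends to $+\infty$ as $|t|\to\infty$, locally uniformly in $x$. It follows that $\Omega$ is the union of the two open sets
$$
\Omega^\pm=\{x:\ H(x\pm te)>0\ \text{ for all }t\ge0\}.
$$
Any compact subset of $\Omega^\pm$ can be translated along $\pm e$, within $\Omega^\pm$, until its convex hull lies in $\Omega^\pm$. Hence both sets are connected and have trivial homotopy groups.

Since $\Omega$ is acyclic, the Mayer–Vietoris sequence shows that $\Omega^+\cap\Omega^-$ is nonempty and connected. By van Kampen's theorem, $\Omega$ is simply connected. It is therefore contractible, by the theorems of Hurewicz and Whitehead [24].

For the second assertion, a common normal of $\pi\mathcal X$ and $\pi\mathcal C$ at $\pi x$, with $x\in\mathcal X$, is a common normal of $\mathcal X$ and $\mathcal C$ at $x$. So the projected pair is transversal. Its gauge difference is $H'(x')=\min_tH(x'+te)$. Thus $\pi$ maps the open set $\{H<0\}$ onto $\{H'<0\}$, with intervals as fibers. A partition of unity gives a continuous section, and linear interpolation in the fibers gives $\{H<0\}\simeq\{H'<0\}$. Lemma 3(ii) completes the proof. ∎

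**The proof of Theorem 2.** Clearly (b) implies (a), and (c) implies (d). Suppose that (a) holds. By Theorem 1, $\mathcal Z\simeq\mathcal Z_-$ is contractible. By Lemma 2, $\mathcal Z_+$ is a deformation retract of the convex set $\mathcal M$. Hence (a) implies (c) for every $n$.

Next, any polynomial $F$ satisfying (4) yields (b). Indeed, by (2) the objective $f=F(x)$, $h=g=0$ has no stationary point. Lemma 1 then gives $\inf R>0$. Subtracting $\frac\mu2\|y\|^2$ changes $R$ by at most $\mu\max_{y\in\mathcal Y}\|y\|$, so (b) holds for small $\mu$ and $\varepsilon$.

If $n\ne5$ and (c) holds, Lemma 4 provides such a polynomial. This proves the first equivalence.

Finally, suppose that (d) holds and $0\ne e\in\ker A$. Then $\mathcal C+\mathbb Re=\mathcal C$. If $n\ne5$, Lemmas 5 and 4 provide $F$. If $n=5$, apply Lemma 4 to the four-dimensional pair $(\pi\mathcal X,\pi\mathcal C)$ of Lemma 5 to obtain $F'$, and set $F=F'\circ\pi$. Suppose that $\nabla F(x)=\nu_{\mathcal C}-\nu_{\mathcal X}$ at some $x\in\mathcal M$. Both $\nabla F(x)$ and $\nu_{\mathcal C}$ are orthogonal to $e$, so $\nu_{\mathcal X}$ is too. These two normals are then normals of the projected sets at $\pi x$, which contradicts the choice of $F'$. Hence $F$ satisfies (4), and (d) implies (b). ∎
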